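# The Exact Dimension-Free Rate of Damped Cutting Plane Methods for Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A damped cutting plane method moves only part of the way towards a minimizer of its model, and uses no quadratic subproblem. Consider a convex function with subgradients of Euclidean norm at most $L$ on a compact convex set of radius $R$. We prove that if every step is accepted, with length $1/k$, the error after $N$ steps is at most $(\pi+o(1))LR/\ln N$, uniformly in the dimension. No method confined to the affine hull of its starting point and its model minimizers has a better dimension-free constant than $\pi$. If steps must pass a descent test, the number of cuts can instead be exponential in the dimension. On subsets of the unit simplex of $\mathbb R^n$, when the entries of each subgradient differ by at most one, $\lceil(e^9n)^{1/\varepsilon}\rceil$ steps give accuracy $\varepsilon$, and for this method the exponent of $n$ cannot be lowered below $\lceil1/\varepsilon\rceil-1$. The same argument bounds the duality gap of fictitious play by $(\ln n+8)/\ln N$ in every zero-sum game with $n$ columns and payoffs in $[0,1]$. Fictitious play therefore reaches any fixed accuracy in polynomially many rounds.

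**Keywords:** Nonsmooth convex optimization; Cutting plane methods; Feasible directions; In-out separation; Fictitious play

## 1 Introduction

We consider the problem

$$f^*=\min_{x\in X}f(x),\tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $X$ is nonempty, compact and convex. An oracle returns the value of $f$ and one arbitrary subgradient at any requested point.

Kelley's method [11] minimizes the maximum of the known tangent planes and calls the oracle at the minimizer. It needs only linear programming when $X$ is a polytope, but its number of iterations can be exponential in $n$ [18, Section 3.3.2]. Bundle methods add a quadratic subproblem and reach accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [14, 15]. Methods based on centers converge linearly at a rate that depends on $n$; see [10, 25].

Herskovits, Freire and Tanaka Fo [8] sought a stable method without quadratic subproblems. They work with the equivalent problem

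$$\min\ z\quad\text{s.t.}\quad f(x)\le z.\tag{EP}$$

From an interior point of the epigraph they follow a descent direction for a fraction $\mu$ of the distance allowed by the cutting planes. The step is *serious* if it ends inside the epigraph, and otherwise it is *null* and is rejected. Their bound on the null steps is a compactness argument and gives no rate.

Damped steps towards Kelley's point are widely used in column generation and Benders decomposition, under the names of smoothing [23, 17, 20] and in-out separation [2, 6]. We know of no bound on their nonsmooth worst case that separates them from Kelley's method. The known rates for related conditional gradient schemes require Hölder continuous gradients or an explicit smoothing of $f$ [13, 19].

Here we determine what damping alone can achieve.

1. If all planes are kept and no step is rejected, the error with step lengths $1/k$ is at most $(\pi+o(1))LR/\ln N$ in every dimension. Here $R$ is the Euclidean radius of $X$ and $L$ bounds the subgradients (Theorem 4.6). A variant with a small constant step is a feasible descent method with no null steps (Corollary 4.8).
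2. When the dimension is unrestricted, this rate and its constant are optimal among the *hull methods* of Definition 2, whatever their step lengths (Theorem 5.2).
3. With a descent test and unfavorable choices among tied model minimizers, exponentially many iterations are needed at a fixed accuracy (Proposition 5.1).
4. On subsets of the simplex, with normalized subgradients, the number of iterations is polynomial in $n$ for each fixed $\varepsilon$. The worst-case degree lies between $\lceil1/\varepsilon\rceil-1$ and $1/\varepsilon$ (Theorems 4.6 and 5.4).

The analysis also applies when the planes are replaced by their average. For a matrix game this is Brown's fictitious play [4]. The best general bound known to us for an $m\times n$ game is $O(N^{-1/(m+n-2)})$, which Shapiro [22] extracted from Robinson's proof [21]. It guarantees a fixed accuracy only after exponentially many rounds. Daskalakis and Pan [5] showed that the order $N^{-1/n}$ does occur, for fixed $n$ as $N\to\infty$. Theorem 4.9 shows that $\lceil(e^8n)^{1/\varepsilon}\rceil$ rounds nevertheless suffice for payoffs in $[0,1]$, with arbitrary tie-breaking.

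Two earlier ideas are close to our argument. Triangular payoff patterns are known to govern double oracle algorithms, which solve a restricted game in each round [1, 24]. Testing a triangular matrix against the Hilbert matrix goes back to Kwapień and Pełczyński [12]. Our observation is that damped steps produce a triangular pattern *in partial sums*, and that partial sums are enough for this test.

Section 2 fixes the setting and Section 3 states the algorithm. Section 4 contains the upper bounds, Section 5 the lower bounds, and Section 6 our conclusions.

## 2 The cutting plane method and its damped versions

A subgradient $s_j\in\partial f(x_j)$ gives the cutting plane

$$c_j(x)=f(x_j)+s_j^T(x-x_j)\le f(x).$$

Once $c_0,\dots,c_{k-1}$ are known, the auxiliary problem is

$$\min\ w\quad\text{s.t.}\quad v\in X,\qquad c_j(v)\le w,\quad j=0,\dots,k-1.\tag{AP$_k$}$$

Its optimal value is at most $f^*$.

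**Assumptions**

The upper bounds for (P) require one of the following. Each concerns the subgradients $s$ returned at points of $X$, and each defines constants $V$ and $C$.

**Assumption 1.** $X$ lies in a Euclidean ball $P$ of radius $R$, and $\|s\|\le L$. We put $V=2LR$ and $C=13LR$.

**Assumption 2.** $X$ lies in a polytope $P$ with $q$ vertices, and $s^T(p-p')\le V$ for all $p,p'\in P$. We put $C=V(\ln q+9)$.

In both cases $4V\le C$, and each plane varies by at most $V$ on $P$. Since $c_j(x_i)\le c_i(x_i)$, planes computed at points of $X$ satisfy

$$c_j(p)-c_i(p')\le 2V\qquad\text{for all }p,p'\in P.\tag{1}$$

**Definitions**

**Definition 1.** A *damped step* from a center $x$ towards a target $v$ calls the oracle at $x+\mu(v-x)$, where $0<\mu\le1$. Under a *descent test*, this point becomes the new center only if it lowers $f$.

Suppose that the targets solve $(\mathrm{AP}_k)$. Then $\mu=1$ gives Kelley's method, the descent test gives the rule of Wentges [23], and accepting every step gives the rule of Neame [17].

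**Definition 2.** A *hull method* builds a list of points starting with $x_0\in X$. It may call the oracle any finite number of times in the affine hull of the current list. In one *iteration* it appends a minimizer over $X$ of a model, where a model is a maximum of finitely many convex combinations of known cutting planes. Its output is a point of $X$ in the affine hull of the list.

This class contains the three methods above and in-out separation, with any adaptive or random step lengths. It does not contain proximal or level bundle methods, or the algorithm of [8], whose directions depend on an inner product.

## 3 Description of the technique

We take damped steps in the space of (EP), as in [8], but we accept all of them and do not reset the planes. The target need not solve $(\mathrm{AP}_k)$.

### 3.1 Algorithm - DCP

**Parameters.** Step lengths $\mu_k\in(0,1]$, and one of the rules (F), (K), (A).

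**Data.** $x_0\in X$ and $z_0\ge f(x_0)$. Set $k=1$.

**Step 1)** Call the oracle at $x_{k-1}$ and form $c_{k-1}$.

**Step 2)** Compute a target $(v_k,w_k)$.

- *Rule (F).* Take any feasible point of $(\mathrm{AP}_k)$.
- *Rule (K).* Take any solution of $(\mathrm{AP}_k)$.
- *Rule (A).* Let $v_k$ minimize $c_0+\dots+c_{k-1}$ over $X$, and let $G_k$ be the minimum. Put $w_k=G_k-G_{k-1}$, with $G_0=0$.

**Step 3)** Set

$$(x_k,z_k)=(1-\mu_k)(x_{k-1},z_{k-1})+\mu_k(v_k,w_k).$$

Increase $k$ by one and return to Step 1). □

Rule (K) is a special case of (F), and rule (A) stores a single plane. When $\mu_k=1/k$, the iterate $(x_N,z_N)$ is the mean of the first $N$ targets. Rules (K) and (A) then give $z_N\le f^*$, so $f(x_N)-z_N$ is a computable bound on the error. With these choices the algorithm uses no norm and none of the constants in the assumptions.

## 4 Convergence analysis

We study the array $M_{jl}=c_j(v_l)$. Convexity bounds its partial sums from below on one side of the diagonal, and the choice of targets bounds them from above on the other side. We first show that a gap between $f(x_N)$ and $z_N$ then forces a certain signed sum of the array to be of order $N\ln N$. Next we prove that this sum is only of order $N$. The convergence theorems follow by comparing the two estimates.

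All arrays have indices $0\le j\le N$ and $1\le l\le N$. Given weights $\omega_1\ge\dots\ge\omega_N\ge0$, put $\Omega_0=0$, $\Omega_r=\omega_1+\dots+\omega_r$ and

$$S(M)=\sum_{l\le j}\omega_{j-l+1}M_{jl}-\sum_{l>j}\omega_{l-j}M_{jl}.$$

We use two choices of weights. The *plain* weights $\omega_d=1/(d-\frac12)$ give

$$S(M)=\sum_{j,l}\frac{M_{jl}}{j-l+\frac12},\qquad\Omega_N>\ln(N+1),\qquad\sum_d(2d-1)\omega_d=2N.\tag{2}$$

For an integer $2\le m\le N$, the *truncated* weights are $\omega_d=\big(1/(d-\frac12)-1/m\big)_+$. They multiply each term of the sum in (2) by $(1-|j-l+\frac12|/m)_+$, and they satisfy

$$\Omega_N\ge\sum_{d=1}^m\frac1d>\ln m,\qquad\sum_d(2d-1)\omega_d=m.\tag{3}$$

**Lemma 4.1.** *If $\omega_1\ge\dots\ge\omega_r\ge0$ and $a_1+\dots+a_d\le\delta$ for $d=1,\dots,r$, then $\sum_d\omega_da_d\le\delta\omega_1$.*

*Proof.* Put $\omega_{r+1}=0$. The sum equals $\sum_d(\omega_d-\omega_{d+1})(a_1+\dots+a_d)$. These coefficients are nonnegative and add up to $\omega_1$. □

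**Lemma 4.2.** *Let $\delta\ge0$, and let $h_l,w_l$ be numbers with $\max_lh_l-\min_lw_l\le\Delta$. Suppose that*

$$\sum_{l=i+1}^{j}(M_{jl}-h_l)\ge0\qquad(0\le i<j\le N),\tag{4}$$

*and that one of the following holds:*

$$M_{jl}\le w_l\qquad(0\le j<l\le N),\tag{5}$$

$$\sum_{j=i}^{l-1}(M_{jl}-w_{j+1})\le\delta\qquad(0\le i<l\le N).\tag{6}$$

*Then*

$$\Omega_N\sum_{l=1}^N(h_l-w_l)\le S(M)+\Delta\sum_d(d-1)\omega_d+N\delta\omega_1.$$

*Proof.* In row $j$, apply Lemma 4.1 to the numbers $h_l-M_{jl}$, taken in the order $l=j,j-1,\dots,1$. Using (4) and adding over the rows, we get

$$\sum_{l\le j}\omega_{j-l+1}M_{jl}\ge\sum_lh_l\,\Omega_{N-l+1}.$$

Under (5),

$$\sum_{l>j}\omega_{l-j}M_{jl}\le\sum_lw_l\,\Omega_l.$$

Under (6), apply Lemma 4.1 in column $l$, in the order $j=l-1,\dots,0$. Adding over the columns gives

$$\sum_{l>j}\omega_{l-j}M_{jl}\le\sum_lw_l\,\Omega_{N-l+1}+N\delta\omega_1.$$

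In each of the three right-hand sums, the coefficients are $\Omega_1,\dots,\Omega_N$ in some order. Let

$$\Gamma=\sum_{r=1}^N(\Omega_N-\Omega_r)=\sum_d(d-1)\omega_d.$$

The sum involving $h$ is at least $\Omega_N\sum_lh_l-\Gamma\max_lh_l$. Each sum involving $w$ is at most $\Omega_N\sum_lw_l-\Gamma\min_lw_l$. Subtracting proves the lemma. □

For plain weights, the next statement is a classical form of Hilbert's inequality.

**Lemma 4.3.** *If $M_{jl}=a_j^Tb_l$ for vectors in a Euclidean space, then for plain or truncated weights*

$$S(M)\le\pi\Big(\sum_j\|a_j\|^2\Big)^{1/2}\Big(\sum_l\|b_l\|^2\Big)^{1/2}.$$

*Proof.* For $t\in\mathbb Z+\frac12$ we have $\frac1t=\frac1{2\mathrm i}\int_0^{2\pi}e^{\mathrm it\theta}d\theta$. With plain weights, therefore,

$$S(M)=\frac1{2\mathrm i}\int_0^{2\pi}e^{\mathrm i\theta/2}\Big(\sum_ja_je^{\mathrm ij\theta}\Big)^T\Big(\sum_lb_le^{-\mathrm il\theta}\Big)d\theta.$$

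The Cauchy–Schwarz inequality and Parseval's identity give the bound.

For $u\in\mathbb R$, put $a_j^u=a_j$ if $j+\frac12\in[u,u+m]$, and $a_j^u=0$ otherwise. Put $b_l^u=b_l$ if $l\in[u,u+m]$, and $b_l^u=0$ otherwise. Both conditions hold on a set of values $u$ of length $(m-|j-l+\frac12|)_+$. Hence the truncated sum is $1/m$ times the integral over $u$ of the plain sum for $a^u,b^u$. Apply the first bound for each $u$, and then the Cauchy–Schwarz inequality in $u$. The result follows because $\int\sum_j\|a_j^u\|^2du=m\sum_j\|a_j\|^2$, and likewise for $b$. □

The following estimate uses Boole's identity in the manner of Loomis [16].

**Lemma 4.4.** *If $0\le M_{jl}\le V$ and $M$ has at most $q$ distinct columns, then for plain weights*

$$S(M)\le VN(\ln q+\tfrac92).$$

*Proof.* For a nonempty set $T\subset\{1,\dots,N\}$, define

$$\phi(t)=\sum_{l\in T}\frac1{t-l},\qquad y_j=\phi(j+\tfrac12).$$

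The function $\phi$ is negative to the left of its first pole. It decreases from $+\infty$ to $-\infty$ between consecutive poles, and from $+\infty$ to $0$ after the last one. For $\lambda>0$, the set $\{\phi>\lambda\}$ thus consists of $|T|$ intervals, each going from a pole to the next root of $\phi=\lambda$. These roots are the zeros of

$$\prod_{l\in T}(t-l)-\frac1\lambda\sum_{l\in T}\ \prod_{l'\in T\setminus\{l\}}(t-l'),$$

so their sum is $\sum_{l\in T}l+|T|/\lambda$. Hence $\{\phi>\lambda\}$ has length $|T|/\lambda$.

If $j\notin T$ and $y_j>\lambda$, then $\phi>\lambda$ on $(j-\frac12,j+\frac12]$, since this interval contains no pole. There are therefore at most $\min\{N,|T|/\lambda\}$ such indices in $\{0,\dots,N\}$. Integrating over $0<\lambda<1$, and counting the indices in $T$ separately, we obtain

$$\sum_j\min\{(y_j)_+,1\}\le|T|\Big(2+\ln\frac N{|T|}\Big).$$

Lemma 4.3, with $a_j=y_j$ and $b$ the indicator of $T$, gives $\sum_jy_j^2\le\pi^2|T|$. As $(y-1)_+\le y^2/4$ and $2+\pi^2/4<\frac92$,

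$$\sum_j(y_j)_+\le|T|\Big(\frac92+\ln\frac N{|T|}\Big).$$

Now partition the column indices into at most $q$ sets $T$ of equal columns. Each set contributes at most $V\sum_j(y_j)_+$ to $S(M)$. Concavity of the logarithm gives $\sum_T|T|\ln(N/|T|)\le N\ln q$. □

**Proposition 4.5.** *Let $c_0,\dots,c_N$ be cutting planes computed at points of $X$, let $v_1,\dots,v_N\in X$, and put $M_{jl}=c_j(v_l)$. Under either assumption, with plain weights,*

$$S(M)+2V\sum_d(d-1)\omega_d\le CN.\tag{7}$$

*Under Assumption 1, with truncated weights, the left side is at most $LR\,(\pi(N+1)+4m)$.*

*Proof.* Let $p_j$ be the center of $P$ under Assumption 1, and a minimizer of $c_j$ over $P$ under Assumption 2. Write

$$M_{jl}=B_{jl}+\beta_j,\qquad B_{jl}=s_j^T(v_l-p_j),\qquad\beta_j=c_j(p_j).$$

By (1), the numbers $\beta_j$ contribute to $S(M)$ the amount

$$\sum_j\beta_j(\Omega_j-\Omega_{N-j})=\sum_j(\beta_{N-j}-\beta_j)(\Omega_N-\Omega_j)\le2V\sum_dd\,\omega_d.$$

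The left side of (7) is thus at most $S(B)+2V\sum_d(2d-1)\omega_d$.

Under Assumption 1, Lemma 4.3 gives $S(B)\le\pi LR\sqrt{N(N+1)}$. Both claims follow from (2), (3) and $\pi\sqrt2+8<13$.

Under Assumption 2, keep the planes fixed. Then $S(B)$ is affine in each $v_l$. We can therefore replace the points $v_l$, one at a time, by vertices of $P$ without decreasing $S(B)$. The resulting array has entries in $[0,V]$ and at most $q$ distinct columns. Lemma 4.4 and (2) give (7). □

**Theorem 4.6.** *Let Assumption 1 or 2 hold. Run DCP with $\mu_k=1/k$ and any of the three rules. Then, for $N\ge2$,*

$$f(x_N)-z_N\le\frac C{\ln N}.\tag{8}$$

*Under Assumption 1 we also have*

$$f(x_N)-z_N\le LR\min_{2\le m\le N}\frac{\pi(N+1)+4m}{N\ln m}=(\pi+o(1))\frac{LR}{\ln N}.\tag{9}$$

*With rule (K) or (A), the same bounds hold for $f(x_N)-f^*$.*

*Proof.* Put $M_{jl}=c_j(v_l)$ and $h_l=lf(x_l)-(l-1)f(x_{l-1})$. We have $jx_j=ix_i+v_{i+1}+\dots+v_j$ for $i<j$. The plane $c_j$ is affine, lies below $f$, and agrees with $f$ at $x_j$. Hence

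$$\sum_{l=i+1}^jM_{jl}=jc_j(x_j)-ic_j(x_i)\ge jf(x_j)-if(x_i),$$

which is (4).

Rules (F) and (K) give (5) directly. Under rule (A),

$$\sum_{j=i}^{l-1}M_{jl}=G_l-\sum_{j<i}c_j(v_l)\le G_l-G_i,$$

which is (6) with $\delta=0$.

The one-term cases of these inequalities are $h_l\le M_{ll}$ and $w_l\ge M_{l-1,l}$. By (1), we may take $\Delta=2V$ in Lemma 4.2. Finally,

$$\sum_{l=1}^N(h_l-w_l)=N\big(f(x_N)-z_N\big).$$

Lemma 4.2 and Proposition 4.5 now give (8) with plain weights and (9) with truncated weights. For the asymptotic form, take $m=\lceil N/\ln N\rceil$. Under (K) or (A) we have $z_N\le f^*$. □

Under Assumption 2 with rule (K) or (A), the error is thus at most $\varepsilon$ for all $N\ge\max\{2,(e^9q)^{V/\varepsilon}\}$.

The auxiliary problems need not be solved exactly. Suppose that rule (F) achieves a fixed fraction $\theta\in(0,1]$ of the remaining decrease, that is, $w_k-f^*\le(1-\theta)(z_{k-1}-f^*)_+$. Then $(z_k-f^*)_+\le(1-\theta/k)(z_{k-1}-f^*)_+$. The bounds on $f(x_N)-f^*$ increase by at most $(z_0-f^*)N^{-\theta}$.

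We turn to a constant step length, the choice made in [8, 17].

**Theorem 4.7.** *Let Assumption 1 or 2 hold. Run DCP with $\mu_k=\mu\in(0,1)$ and rule (F). Then, for every $k$,*

$$f(x_k)-z_k\le\frac{4C}{\ln(1/\mu)}.$$

*With rule (K), in addition, $z_k-f^*\le(1-\mu)^k(z_0-f^*)$.*

*Proof.* Define

$$h_l=f(x_{l-1})+\frac{f(x_l)-f(x_{l-1})}\mu,\qquad E_l=h_l-w_l.$$

Then $f(x_l)-z_l=(1-\mu)(f(x_{l-1})-z_{l-1})+\mu E_l$. Since $z_0\ge f(x_0)$,

$$f(x_k)-z_k\le\sum_{d=1}^k\mu(1-\mu)^{d-1}E_{k+1-d}.\tag{10}$$

Let $m=\lfloor1/\mu\rfloor$. Take $N\le m$, $M_{jl}=c_j(v_l)$ and plain weights. For fixed $j$ and $i\le j$, put $\alpha_i=f(x_i)-c_j(x_i)$. Convexity and $x_j-x_i=\mu\sum_{l=i+1}^j(v_l-x_{l-1})$ give

$$0\le\alpha_i\le(s_j-s_i)^T(x_j-x_i)\le2V\mu(j-i).$$

Since $v_l=x_{l-1}+(x_l-x_{l-1})/\mu$ and $\alpha_j=0$,

$$\sum_{l=i+1}^j(M_{jl}-h_l)=\frac{\alpha_i}\mu-\sum_{l=i+1}^j\alpha_{l-1}.\tag{11}$$

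For $i=j-1$ this shows that $h_j\le M_{jj}$. Also $w_l\ge M_{l-1,l}$, so we may again take $\Delta=2V$.

Let $M'$ be obtained from $M$ by adding $2V\mu(j-l+1)$ to the entries with $l\le j$. By (11), $M'$ satisfies (4), and it still satisfies (5). Since $d\,\omega_d\le2$,

$$S(M')-S(M)\le4V\mu N^2\le4VN\le CN.$$

Lemma 4.2 and (7) yield

$$\sum_{l=1}^NE_l\le\frac{2CN}{\Omega_N}\le m\eta,\qquad\text{where }\eta=\frac{2C}{\Omega_m}.$$

The second inequality holds because $\Omega_N/N$ is nonincreasing in $N$.

The same argument applies to any block of at most $m$ consecutive iterations. Hence any $d$ consecutive numbers $E_l$ have sum at most $(d+m)\eta$. Apply Lemma 4.1 to the numbers $E_{k+1-d}-\eta$, with weights $\mu(1-\mu)^{d-1}$ and $\delta=m\eta$. It bounds the right side of (10) by $\eta+\mu m\eta\le2\eta$. The first claim follows from $\Omega_m>\ln(m+1)>\ln(1/\mu)$. The second follows from $w_k\le f^*$. □

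**Corollary 4.8.** *Let Assumption 1 or 2 hold, and let $4C/\ln(1/\mu)<\varepsilon$. Start from $z_0=f(x_0)+\varepsilon$ and take steps of constant length $\mu$ towards $(v_k,w_k+\varepsilon)$, where $(v_k,w_k)$ solves $(\mathrm{AP}_k)$. Then, for all $k$,*

$$f(x_k)<z_k\le f^*+\varepsilon+(1-\mu)^kV,$$

*and $z_k<z_{k-1}$ whenever $z_{k-1}>f^*+\varepsilon$.*

*Proof.* The points $(x_k,z_k-\varepsilon)$ form a run with rule (K). Apply Theorem 4.7, together with $f(x_0)-f^*\le V$ and $w_k\le f^*$. □

Every step of this method is serious in the sense of [8]. Under Assumption 1, the required value of $\mu$ does not depend on the dimension.

We finally apply the lemmas to a zero-sum game with payoff matrix $A$. In round $t$ of *fictitious play*, one player chooses a row $a_t$ maximizing $\sum_{u<t}A(a,b_u)$. The other chooses a column $b_t$ minimizing $\sum_{u<t}A(a_u,b)$ in the simultaneous version, or $\sum_{u\le t}A(a_u,b)$ in the alternating version. Ties are broken arbitrarily. Put

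$$F_t=\max_a\sum_{u\le t}A(a,b_u),\qquad G_t=\min_b\sum_{u\le t}A(a_u,b).$$

The duality gap of the empirical strategies after $N$ rounds is $(F_N-G_N)/N$.

**Theorem 4.9.** *Let $A$ have entries in $[0,1]$, $n$ columns and any finite number of rows. In both versions of fictitious play, for $N\ge2$,*

$$\frac{F_N-G_N}N\le\frac{\ln n+8}{\ln N}.$$

*Proof.* Put $M_{jl}=A(a_{j+1},b_l)$, $h_l=F_l-F_{l-1}$ and $w_l=G_l-G_{l-1}$. The numbers $h_l,w_l$ lie in $[0,1]$, so we may take $\Delta=1$.

We have $\sum_{l\le j}M_{jl}=F_j$ and $\sum_{l\le i}M_{jl}\le F_i$, which gives (4).

The sum $\sum_{j<l}M_{jl}$ equals $G_l$ in the alternating version, and $G_{l-1}+A(a_l,b_l)\le G_l+1$ in the simultaneous version. Also $\sum_{j<i}M_{jl}\ge G_i$. Thus (6) holds with $\delta=1$.

The array has at most $n$ distinct columns. For plain weights, $\omega_1=2$ and $\sum_d(d-1)\omega_d\le N$. Lemmas 4.2 and 4.4 give

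$$\Omega_N(F_N-G_N)\le N(\ln n+\tfrac92)+N+2N,$$

and (2) completes the proof. □

## 5 Worst-case results

We give three families of examples. The first shows the effect of rejecting steps, and the other two match the bounds of Theorem 4.6. We use Hoeffding's inequality [9]: the mean of $D$ independent variables in $[0,1]$ exceeds its expectation by $t$ or more with probability at most $e^{-2Dt^2}$.

The first example is a conic version of the known example for Kelley's method [18]. Like that example, it relies on unfavorable choices among tied solutions.

**Proposition 5.1.** *For each $n$ there is a problem in $\mathbb R^{n+1}$ satisfying Assumption 1 with $LR<6$, together with a starting point, a first subgradient and a choice of solutions of $(\mathrm{AP}_k)$, with the following property. For any step lengths in $(0,1]$, damped steps with a descent test find no value below $f^*+1$ in the first $e^{n/8}$ iterations.*

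*Proof.* Let $Y=[-n^{-1/2},n^{-1/2}]^n$. Take a maximal set $\Sigma$ of vertices of $Y$ whose pairwise inner products are at most $\frac12$. By Hoeffding's inequality, each vertex has inner product above $\frac12$ with at most a fraction $e^{-n/8}$ of all vertices. Hence $|\Sigma|\ge e^{n/8}$. On $X=Y\times[0,1]$ consider

$$f(y,t)=\max\Big\{-t,\ \max_{\sigma\in\Sigma}\,(4\sigma^Ty-3t)\Big\}.$$

Here $L=5$, $R=\sqrt5/2$ and $f^*=f(0,1)=-1$. Start at the origin with the plane $-t$.

While the plane of some $\sigma\in\Sigma$ is unknown, $v=(\sigma,1)$ and $w=-1$ solve the auxiliary problem. At the trial point $\mu_kv$ we have $f=\mu_k>0$, and only the plane of $\sigma$ is active. The center stays at the origin, and just one element of $\Sigma$ is used up. □

The same steps fail the epigraph test of [8] if $0<z_0\le2\mu_k$ for all $k$, since the trial height $(1-\mu_k)z_0-\mu_k$ is then at most $\mu_k$.

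The second example embeds a triangular sign pattern in Euclidean space. The margin $(\pi/2+o(1))/\ln N$ of this pattern is known [7]; we give a direct construction.

**Theorem 5.2.** *For all $N\ge1$ and $L,R>0$ there are a polytope $X\subset\mathbb R^{2N+4}$, a point $x_0\in X$ and a convex piecewise linear $f$, satisfying Assumption 1, such that the output $x$ of every hull method after $N$ iterations satisfies*

$$f(x)-f^*\ge\frac{\pi LR}{\ln(N+1)+2}.$$

*This holds whichever subgradients and model minimizers are returned.*

*Proof.* On $(0,\pi]$ define

$$\rho(\theta)=2\sum_{d=0}^N\sin\big((d+\tfrac12)\theta\big)=\frac{1-\cos((N+1)\theta)}{\sin(\theta/2)}\ge0.$$

The functions $\sin((d+\frac12)\theta)$ are orthogonal on this interval, with squared norm $\pi/2$. Therefore $\int_0^\pi\rho(\theta)\sin(t\theta)\,d\theta=\pi\operatorname{sign}t$ for $t\in\mathbb Z+\frac12$ with $|t|\le N+\frac12$. Moreover,

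$$\int_0^\pi\rho=2\sum_{d=0}^N\frac1{d+\frac12}<2\big(2+\ln(N+1)\big).$$

Put $\gamma=\pi/\int_0^\pi\rho$, and let $\nu$ be the probability measure with density proportional to $\rho$. In $L^2(\nu;\mathbb R^2)$ consider the unit vectors

$$\hat a_j=\big(\sin((j+\tfrac12)\theta),\,-\cos((j+\tfrac12)\theta)\big),\qquad\hat u_l=(\cos l\theta,\ \sin l\theta),$$

for $0\le j\le N$ and $0\le l\le N+1$. Their inner product is $\gamma$ if $l\le j$, and $-\gamma$ if $l>j$. Embed their span isometrically in $\mathbb R^{2N+3}$.

For a small $\eta>0$ put $a_j=(\hat a_j,\sqrt\eta)$ and $u_l=(\hat u_l,l\sqrt\eta)$, and define

$$X=\operatorname{conv}\{u_0,\dots,u_{N+1}\},\qquad x_0=u_0,\qquad g_j(x)=a_j^Tx-\eta j,\qquad f=\max_{0\le j\le N}g_j.$$

We claim that after $k\le N$ iterations the list lies in $\operatorname{conv}\{u_0,\dots,u_k\}$. This is true for $k=0$. Suppose that it holds for some $k<N$.

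On the affine hull of $u_0,\dots,u_k$ we have $g_j=g_k-\eta(j-k)<g_k$ for every $j>k$. All known cutting planes are therefore convex combinations of $g_0,\dots,g_k$. For $j\le k$ and $l>k+1$,

$$g_j(u_l)-g_j(u_{k+1})=\eta(l-k-1)>0.$$

Moving weight from $u_l$ to $u_{k+1}$ in a convex combination thus lowers every available model strictly. All model minimizers lie in $\operatorname{conv}\{u_0,\dots,u_{k+1}\}$, which proves the claim.

The output lies in the affine hull of $u_0,\dots,u_N$. Its last coordinate is nonnegative, because it belongs to $X$. Hence

$$f(x)\ge g_N(x)\ge\gamma-\eta N,\qquad f^*\le f(u_{N+1})=-\gamma+\eta(N+1).$$

As $\eta\to0$, the norms of $a_j$ and $u_l$ tend to $1$, and this bound on the error tends to $2\gamma>\pi/(2+\ln(N+1))$. Choose $\eta$ small, and rescale $x$ and $f$ to obtain the given $R$ and $L$. □

DCP with rule (K) or (A) is a hull method. By (9) and Theorem 5.2, it is asymptotically optimal in this class when $\mu_k=1/k$.

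For the simplex we need an approximate triangular pattern in low dimension. We obtain it by hashing, as in a Bloom filter [3].

**Lemma 5.3.** *Let $r\ge1$ and $b\ge3$ be integers, $Q=b^r$ and $0<\delta<1$. In a dimension $O(rb\,\delta^{-3}\ln Q)$ there are probability vectors $u_l$ and zero-one vectors $a_j$, for $0\le j,l<Q$, such that*

$$a_j^Tu_l\ge1/r\quad\text{if }l>j,\qquad a_j^Tu_l\le\delta\quad\text{if }l\le j.$$

*Proof.* Number the leaves of the complete $b$-ary tree of depth $r$ from left to right. Let $I_l$ be the set of the $r$ nonroot nodes on the path to leaf $l$. Let $J_j$ be the set of all right siblings of nodes in $I_j$. Then $|J_j|\le rb$, and $I_l$ meets $J_j$ exactly when $l>j$.

Put $B=\lceil2rb/\delta\rceil$ and $D=\lceil5\delta^{-2}\ln Q\rceil$. Take independent uniformly random maps $\psi_1,\dots,\psi_D$ from the nodes to $\{1,\dots,B\}$. The coordinates are indexed by $\{1,\dots,D\}\times\{1,\dots,B\}$. Let $u_l$ be the distribution of $(t,\psi_t(\tau))$ when $t$ and $\tau\in I_l$ are uniform. Let $a_j$ be the indicator of the pairs $(t,\psi_t(\tau))$ with $\tau\in J_j$.

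For $l>j$, a common node of $I_l$ and $J_j$ gives $a_j^Tu_l\ge1/r$. For $l\le j$, the number $a_j^Tu_l$ is a mean of $D$ independent variables in $[0,1]$, each with expectation at most $rb/B\le\delta/2$. It exceeds $\delta$ with probability at most $e^{-D\delta^2/2}\le Q^{-5/2}$. There are at most $Q^2$ pairs, so some choice of the maps works for all of them. □

**Theorem 5.4.** *Let $r\ge1$ be an integer and $0<\varepsilon<1/r$. Consider DCP with $\mu_k=1/k$, rule (K), and any deterministic choice among the solutions of $(\mathrm{AP}_k)$. There is $\kappa=\kappa(r,\varepsilon)>0$ such that, for all large $n$, some problem and starting point give*

$$f(x_k)-f^*>\varepsilon\qquad\text{for all }\ 0\le k\le\kappa\,(n/\ln^4n)^r.$$

*In this problem $X$ is a polytope, and Assumption 2 holds with $P$ the unit simplex of $\mathbb R^n$ and $V=1$.*

*Proof.* Apply Lemma 5.3 with

$$\delta=\frac{1/r-\varepsilon}{10+4\ln Q}.$$

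Append one coordinate, with unit vector $\mathbf e$, and extend $u_l$ and $a_j$ by zero. For fixed $r$ and $\varepsilon$, the dimension is $O(b\ln^4b)$. We may thus take $b$ of order $n/\ln^4n$ and leave the remaining coordinates unused. It suffices to prove the claim for $k\le Q-2$.

Put

$$t_l=\delta^{Q-l},\qquad\bar u_l=(1-t_l)u_l+t_l\mathbf e,\qquad X=\operatorname{conv}\{\mathbf e,\bar u_1,\dots,\bar u_{Q-1}\},\qquad x_0=\mathbf e,$$

and let $\varphi_k=-4\delta\sum_{i=1}^k1/i$, with $\varphi_0=0$. We construct the planes along the run. Start with $c_0(x)=\mathbf e^Tx-1/r$. For $1\le k\le Q-2$, let the algorithm compute $v_k$ and $x_k$ from $c_0,\dots,c_{k-1}$, and define

$$c_k(x)=\varphi_k-a_k^T(x-x_k).$$

Finally let $f=\max_kc_k$. Each piece varies by at most $1$ on the simplex.

We first prove by induction on $k$ that

$$c_k(\bar u_l)\le t_l-1/r\qquad(l>k),\tag{12}$$

and, for $k\ge1$,

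$$c_j(v_k)\le t_k-1/r\quad(j<k),\qquad0\le a_j^Tv_k\le2\delta\quad(j\ge k).\tag{13}$$

For $k=0$, (12) is an equality. If (12) holds for all indices below $k$, then $(\bar u_k,t_k-1/r)$ is feasible for $(\mathrm{AP}_k)$. This gives the first part of (13). Its case $j=0$ says that $\mathbf e^Tv_k\le t_k$. In a convex combination representing $v_k$, the points $\bar u_l$ with $l>k$ therefore have total weight at most $\delta$. Lemma 5.3 now gives the second part of (13).

Since $x_k$ is the mean of $v_1,\dots,v_k$, it follows that $a_k^Tx_k\le2\delta$. As $\varphi_k\le-4\delta$,

$$c_k(x)\le-2\delta-a_k^Tx\qquad(k\ge1).\tag{14}$$

For $l>k$ we have $a_k^T\bar u_l\ge(1-t_l)/r$, so (14) implies (12). The induction is complete.

Next we check that $c_k$ is the only active piece of $f$ at $x_k$. For $k=0$ this follows from (14) and $c_0(\mathbf e)\ge0$. Let $k\ge1$, so that $c_k(x_k)=\varphi_k$.

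If $j>k$, then $j(x_j-x_k)=\sum_{l=k+1}^j(v_l-x_k)$, and (13) gives

$$c_j(x_k)=\varphi_j+a_j^T(x_j-x_k)\le\varphi_j+2\delta\,\frac{j-k}j<\varphi_k.$$

If $j<k$, then $j\varphi_j\le j\varphi_k+4\delta(k-j)$. Using (13) and $t_l\le\delta$,

$$k\,c_j(x_k)=j\varphi_j+\sum_{l=j+1}^kc_j(v_l)\le j\varphi_k+(k-j)(5\delta-1/r)<k\varphi_k.$$

The last inequality holds because $\varphi_k\ge-4\delta(1+\ln Q)>5\delta-1/r$.

The oracle of $f$ therefore returns exactly the planes constructed above, and the run we built is the run on $f$. By (12), $f^*\le f(\bar u_{Q-1})\le\delta-1/r$. For $0\le k\le Q-2$ we conclude that

$$f(x_k)-f^*\ge1/r-\delta(5+4\ln Q)>\varepsilon.\qquad\square$$

## 6 Conclusions

Damping alone makes the cutting plane method converge at a rate independent of the dimension under Assumption 1, provided that the steps are accepted. The optimal rate for hull methods is $(\pi+o(1))LR/\ln N$, and plain averaging attains it even with a single stored plane. Accuracy $\varepsilon$ thus costs $\exp((\pi+o(1))LR/\varepsilon)$ iterations in the worst case, against $O((LR/\varepsilon)^2)$ for level bundle methods [14]. This measures what the quadratic subproblem contributes.

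On the simplex, the method is polynomial in the dimension at every fixed relative accuracy, and the same holds for fictitious play in zero-sum games.

Two questions remain open. Theorem 5.4 concerns rule (K), so the best exponent for fictitious play is not determined here. Our rates also do not cover the algorithm of [8] itself, which discards its planes after each serious step.
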